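# Multi-Player Misspecified Learning without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Bayesian players with misspecified models each learn a scalar parameter from a public Gaussian signal. We ask when their beliefs settle down, assuming that the best-fitting parameter is unique and nondegenerate and that strategies are continuous at degenerate beliefs. Suppose first that two beliefs evolve and that each has a unique steady-state value given the other. Murooka and Yamamoto (2021) prove convergence when the two resulting curves form a contraction. We find the exact condition. Beliefs approach the set of steady states almost surely, in every environment that generates the curves, if and only if the curves have no *strict loop*, a rectangle around which they push beliefs. Suppose next that any number of players observe a scalar signal and that each takes her own model to be common knowledge. If the environment is smooth, every player's optimism moves the true mean strictly in the same direction, and all steady states are regular, then beliefs converge almost surely, however strong the interaction is. Without the common direction, convergence can have probability zero.

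**JEL Codes:** C73, D83, D90, D91

**Keywords:** model misspecification, Bayesian learning, convergence, multiple steady states

## 1 Introduction

When several people learn from a common outcome with the wrong models, each person's inference changes the data that the others see. A firm that grows optimistic about demand produces more. The price then falls, and rivals who did not anticipate the extra output grow pessimistic. Steady states describe the long run only if this feedback eventually dies out.

Murooka and Yamamoto (2021), henceforth MY, give a sufficient condition for two interacting beliefs. Let $f_k(\theta_{-k})$ be the steady-state value of belief $k$ when the other belief is frozen. Their Proposition 14 proves almost sure convergence when these values are unique and continuously differentiable, and

$$\max|f_1'|\cdot\max|f_2'|<1. \tag{1}$$

Condition (1) requires weak feedback and forces the steady state to be unique. As Section 4.2 shows, it already fails in a linear Cournot duopoly. We obtain convergence without it. Like MY, we work with Gaussian signals, scalar parameters, and a unique and nondegenerate best fit. Unlike them, we allow the best fit to be a corner solution. We also assume that strategies are continuous at degenerate beliefs, although this is not needed to recover their result.

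Proposition 1 replaces (1) by an exact condition on single-valued curves $f_1,f_2$. A *strict loop* is a rectangle such that, along each side in turn, the moving belief is pulled beyond the next corner. If there is no strict loop, beliefs approach the set of steady states almost surely. If there is one, this conclusion fails in some environment with the same curves and a two-dimensional signal. In particular, the two-sided bound (1) can be replaced by the one-sided bound $f_1'f_2'\ge-1$, and the constant $-1$ is optimal.

Proposition 2 allows any number of players. It concerns what MY call double misspecification, in which each player thinks that everyone shares her model. Suppose the signal is scalar, the environment is smooth, and all steady states are regular. Then beliefs converge almost surely if every player's optimism raises the true mean, or if every player's optimism lowers it. The size of these effects and the number of steady states are unrestricted. Proposition 3 shows that the common sign cannot be dropped.

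The main difficulty is that the speed of learning depends on the whole history. Beliefs therefore do not follow an autonomous differential equation, even asymptotically. Our arguments use the direction of each belief's motion and only crude bounds on its speed.

Section 2 sets up the model. Sections 3 and 4 treat two beliefs and many players. Section 5 discusses earlier work, and the Appendix contains the proofs.

## 2 Setup

There are finitely many *agents*. As in MY, an agent is either a real player or a hypothetical player who appears in a real player's reasoning. Agents who always hold the same belief are counted once. The vector $x^t$ lists all real and hypothetical actions in period $t=1,2,\dots$, and lies in a compact subset $X$ of a Euclidean space. The public signal is

$$y^t=Q(x^t)+\varepsilon^t,$$

where the $\varepsilon^t$ are independent standard normal vectors.

Agent $k$ believes that the mean signal is $Q_k(x^t,\theta_k)$ for some $\theta_k\in\Theta_k=[\underline\theta_k,\overline\theta_k]$. The function $Q_k$ depends on the actions that she thinks are being played. Her prior has full support, and $\mu_k^t$ is her posterior at the start of period $t$. We assume that $Q$, $Q_k$, and the first two $\theta_k$-derivatives of $Q_k$ are continuous. Actions follow a measurable Markov strategy profile, $x^t=S(\mu^t)$. This includes myopic and Markov perfect equilibrium play under first-order, second-order, and double misspecification.

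The Kullback–Leibler divergence at $x$, and its average under a distribution $\sigma\in\triangle X$, are

$$K_k(\theta_k,x)=\tfrac12|Q(x)-Q_k(x,\theta_k)|^2,\qquad K_k(\theta_k,\sigma)=\int K_k(\theta_k,x)\,\sigma(dx).$$

Primes on $K_k$ denote derivatives in $\theta_k$.

**Assumption 1.** For every $k$ and $\sigma$, the function $K_k(\cdot,\sigma)$ has a unique minimizer $\theta_k(\sigma)$. If $K_k'(\theta_k(\sigma),\sigma)=0$, then $K_k''(\theta_k(\sigma),\sigma)>0$.

This follows from Assumptions 3 and 4 of MY. It also holds whenever $Q_k$ is affine in $\theta_k$ with a nonvanishing slope.

Some agents, such as unbiased ones, have a minimizer that does not depend on $\sigma$. We suppress their coordinates and number the other agents $1,\dots,n$. Let $\Theta=\prod_{k=1}^n\Theta_k$.

**Assumption 2.** There is a continuous $\xi:\Theta\to X$ such that $S(\mu)\to\xi(\theta)$ whenever $\mu$ converges weakly to the profile of point masses at $\theta$, with the suppressed coordinates at their constant values.

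For myopic players with continuous expected payoffs, this holds if the one-shot equilibrium is unique at degenerate beliefs. Define the *drift* of belief $k$ by

$$g_k(\theta)=-K_k'(\theta_k,\xi(\theta)).$$

**Definition 1.** A point $\theta\in\Theta$ is a *steady state* if, for each $k$, we have $g_k(\theta)=0$ when $\theta_k$ is interior, $g_k(\theta)\le0$ when $\theta_k=\underline\theta_k$, and $g_k(\theta)\ge0$ when $\theta_k=\overline\theta_k$. The set of steady states is $E$.

If the divergence is single-peaked in the sense of MY, this says that each $\theta_k$ best fits the data generated by $\xi(\theta)$.

Let $\sigma^t$ be the empirical distribution of $x^1,\dots,x^t$, and let $\theta_k^t=\theta_k(\sigma^t)$.

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $0<\underline w\le\overline w$ such that the following hold almost surely.*

*(i) For each $\eta>0$, the mass that $\mu_k^{t+1}$ puts within $\eta$ of $\theta_k^t$ tends to one. Also, $x^{t+1}-\xi(\theta^t)\to0$.*

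*(ii) For all large $t$,*

$$\theta_k^{t+1}-\theta_k^t=\frac{\lambda_k^t}{t+1}\big(g_k(\theta^t)+o(1)\big),\qquad 0\le\lambda_k^t\le\overline w, \tag{2}$$

*and $\lambda_k^t\ge\underline w$ if $\theta_k^t$ and $\theta_k^{t+1}$ are both interior.*

It is therefore enough to study $\theta^t$. If $\theta^t\to\theta$, then posteriors converge to point masses and actions converge to $\xi(\theta)$. Each $\theta_k$ is then the best fit to $\xi(\theta)$, with or without single-peakedness.

## 3 Two Beliefs

### 3.1 Two Beliefs: Characterization

Let $n=2$, as under second-order misspecification and two-sided double misspecification.

**Assumption 3.** For $k=1,2$ there is a continuous $f_k:\Theta_{-k}\to\Theta_k$ such that $g_k(\theta)>0$ if $\theta_k<f_k(\theta_{-k})$, and $g_k(\theta)<0$ if $\theta_k>f_k(\theta_{-k})$.

This is condition (i) of MY's Proposition 14, in the form in which they use it in their Lemma 7. The steady states are the intersections of the two curves.

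**Definition 2.** A rectangle $[a,b]\times[c,d]\subseteq\Theta$ with $a<b$ and $c<d$ is a *counterclockwise loop* if

$$f_1(c)\ge b,\qquad f_2(b)\ge d,\qquad f_1(d)\le a,\qquad f_2(a)\le c, \tag{3}$$

and a *clockwise loop* if

$$f_1(d)\ge b,\qquad f_2(b)\le c,\qquad f_1(c)\le a,\qquad f_2(a)\ge d.$$

A loop is *strict* if all four of its inequalities are strict.

**Proposition 1 (Convergence with Two Beliefs).** *Let $f_1:\Theta_2\to\Theta_1$ and $f_2:\Theta_1\to\Theta_2$ be continuous.*

*(i) Suppose there is no strict loop. In every environment satisfying Assumptions 1–3 with these curves, $\operatorname{dist}(\theta^t,E)\to0$ almost surely. If $E$ is countable, beliefs and actions converge almost surely to a steady state.*

*(ii) Suppose there is a strict loop. Then there is an environment satisfying Assumptions 1–3 with these curves in which $\liminf_t\operatorname{dist}(\theta^t,E)>0$ with positive probability. It has two myopic players, uniform priors, and a two-dimensional signal.*

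To see the idea of part (i), suppose beliefs keep returning to a point that is not a steady state. Starting there, we draw a fence of vertical and horizontal segments that beliefs can cross in only one direction. If both ends of the fence leave the region that beliefs keep visiting, the returns are impossible. Otherwise the fence spirals forever. An inward turn of the spiral would produce a strict loop, so it expands toward a loop whose inequalities all bind. Because the speeds of learning are bounded, beliefs cut the corners of such a loop and end up strictly inside it. The fence therefore leaves their region after all.

**Remark 1.** MY allow several one-shot equilibria, so Assumption 2 may fail in their setting, but they require every minimizer to satisfy the first-order condition. Part (i) holds in that setting too, as shown at the end of Appendix A.3. With the corollary below, it therefore contains their Proposition 14.

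### 3.2 Two Beliefs: Sufficient Conditions

**Corollary 1.** *Under Assumptions 1–3, the conclusion of Proposition 1(i) holds in each of the following cases.*

*(i) The curves are both nondecreasing or both nonincreasing.*

*(ii) The curves are differentiable and $f_1'(\theta_2)f_2'(\theta_1)\ge-1$ for all $\theta\in\Theta$.*

The constant in (ii) cannot be lowered. If $f_1(\theta_2)=-\alpha\theta_2$ and $f_2(\theta_1)=\beta\theta_1$ near an interior steady state at the origin, with $\alpha,\beta>0$ and $\alpha\beta>1$, then every small rectangle $[-r,r]\times[-s,s]$ with $1/\alpha<s/r<\beta$ is a strict loop.

## 4 Many Players

### 4.1 Many Players: Convergence

Now let $n$ be arbitrary, and suppose each player takes her own model and prior to be common knowledge. The opponents she imagines then share her posterior. Both her action and her forecast of the other actions depend only on her own belief. This is the reason for part (ii) of the next assumption.

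**Assumption 4.**

(i) The signal is scalar, and $\partial Q_k/\partial\theta_k>0$ for each $k$.

(ii) Player $k$'s forecast $Q_k(\xi(\theta),\theta_k)$ is a function $p_k(\theta_k)$ of her own belief alone.

(iii) Each $p_k$, and the true mean $m(\theta)=Q(\xi(\theta))$, are continuously differentiable.

Part (i) orients the parameters so that a higher $\theta_k$ means more optimism. The drift $g_k$ is then a positive multiple of the surprise $m(\theta)-p_k(\theta_k)$. The forecast $p_k$ need not be monotone, because it includes the response of the imagined actions to the belief.

**Definition 3.** Let $e$ be a steady state and let $I$ be the set of players whose $e_k$ is interior. The steady state is *regular* if $m(e)\ne p_k(e_k)$ for all $k\notin I$, and the Jacobian of $(m-p_k)_{k\in I}$ with respect to $(\theta_k)_{k\in I}$ is nonsingular at $e$.

Regularity is generic: for almost every vector of constants added to $p_1,\dots,p_n$, all steady states are regular. To see this on a given face of $\Theta$, apply Sard's theorem to the equations of the interior players, and then Fubini's theorem to the remaining constants.

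**Proposition 2 (Convergence with Many Players).** *Suppose Assumptions 1, 2, and 4 hold and every steady state is regular. Suppose also that the derivatives $\partial m/\partial\theta_k$ are all positive on $\Theta$, or all negative on $\Theta$. Then beliefs and actions converge almost surely to a steady state.*

Assumption 3 is not required, so this result covers new cases even when $n=2$.

The proof considers the highest value that the true mean approaches infinitely often. This value can be approached only near a steady state. If beliefs did not converge, they would repeatedly enter and leave a neighborhood of that steady state, with the true mean and the interior players' forecasts asymptotically no higher than this value. We show that entering in this way requires one sign of a certain local index, while leaving requires the opposite sign.

### 4.2 Many Players: Applications

#### 4.2.1 Cournot oligopoly

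There are $n$ myopic firms with marginal cost $c$. The mean price is $A^*-(1-\theta^*)\sum_jx_j$, where $\theta^*<1$. Firm $k$ takes the intercept $A_k>c$ to be common knowledge and learns the slope parameter on a compact interval below one. When capacities do not bind,

$$x_k=\frac{A_k-c}{(n+1)(1-\theta_k)},\qquad p_k=\frac{A_k+nc}{n+1},\qquad m(\theta)=A^*-\frac{1-\theta^*}{n+1}\sum_j\frac{A_j-c}{1-\theta_j}.$$

Take $X$ to be the range of the equilibrium strategy, so that quantities are bounded away from zero. Then Assumptions 1, 2, and 4 hold.

For $n=2$ and $A_1=A_2=A^*$, the interior parts of both curves are given by

$$\frac1{1-\theta_1}+\frac1{1-\theta_2}=\frac2{1-\theta^*}.$$

Both slopes equal $-1$ at an interior true state, so (1) fails. (Appendix C of MY reports a smaller slope because of an algebraic slip in solving the consistency condition.) However, both curves are nonincreasing for all $A_1,A_2>c$, so Corollary 1 applies to biases of any size.

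For general $n$, suppose the $A_k$ are distinct. Then at most one firm has an interior belief in a steady state. All steady states are regular unless $m=p_k$ for some $k$ at a vertex of $\Theta$. Thus, for $(A_1,\dots,A_n)$ outside finitely many hyperplanes, beliefs converge almost surely, and at least $n-1$ firms end up with extreme beliefs.

#### 4.2.2 Opposite effects

Two myopic players choose $x_k\in[-4,4]$ and receive $-(x_k-y)^2$. The true signal is $y=2x_2-2x_1+\varepsilon$. Player 1 takes the model $y=\theta_1+\varepsilon$, with a uniform prior on $[-3,3]$, to be common knowledge. Player 2 does the same with $y=\theta_2+\frac34x_1+\varepsilon$ and a uniform prior on $[-1,1]$.

**Proposition 3.** *This game satisfies all hypotheses of Proposition 2 except that $\partial m/\partial\theta_1<0<\partial m/\partial\theta_2$. Its steady state is unique, and beliefs converge with probability zero.*

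## 5 Related Literature

Our steady states are versions of the Berk–Nash equilibria of Esponda and Pouzo (2016). Esponda, Pouzo, and Yamamoto (2021) and Heidhues, Kőszegi, and Strack (2021) prove convergence for a single scalar belief. MY extend the former approach to games. The hypothetical players and the idea of following the Kullback–Leibler minimizer are taken from MY, and Lemma 1 adapts their Propositions 6 and 12 to corner solutions.

Murooka and Yamamoto (2023, 2025) show that small biases about others can make the nearly correct steady state unstable, and they work out the resulting mislearning in two-player examples. Our results complement theirs by giving general conditions for convergence when some steady states are unstable. Ba and Gindin (2023) prove convergence in a team of two overconfident agents. Frick, Iijima, and Ishii (2023) obtain global convergence by iterated elimination. Esponda and Pouzo (2025) show that long-run actions are Berk–Nash rationalizable, which yields convergence when only one profile is rationalizable. Zhu and Han (2026) study gradient learning in linear-quadratic networks under a spectral radius bound. These global criteria single out one limit, whereas ours allow many. We are not aware of an earlier exact condition on the curves $f_1,f_2$.

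Several mathematical ideas have older sources. The use of limit paths follows Benaïm (1999), and Benaïm and Hirsch (1999) apply planar and monotone dynamics to learning in games. Our fences are transversals in the spirit of the Poincaré–Bendixson theory. The drift in Section 4 has the form of Grossberg's (1978) adaptation-level systems, for which he proves convergence of exact trajectories in the competitive case. That result does not cover our perturbed process, which could move repeatedly between steady states. The extraction of entering and leaving paths is the Butler–McGehee argument (see Butler, Freedman, and Waltman, 1986). In Lemma 6, the quadratic function is of the type used by Cohen and Grossberg (1983), and the truncation is modeled on the entropies of Kruzhkov (1970). The mechanism behind Proposition 3 is that of Pemantle (1990).

## A Proofs

### A.1 Proof of Lemma 1

We drop the subscript $k$. By Assumption 1 and the maximum theorem, $\theta(\sigma)$ is uniformly continuous on the compact space $\triangle X$.

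*Part (i).* Up to a term that does not depend on $\theta$, the log-likelihood after $t$ periods is

$$-t\big(K(\theta,\sigma^t)-N_t(\theta)\big),\qquad N_t(\theta)=\frac1t\sum_{j\le t}\varepsilon^j\cdot Q_k(x^j,\theta).$$

By the martingale strong law, $N_t\to0$ almost surely on a countable dense set. The Lipschitz constant of $N_t$ is at most a constant times $t^{-1}\sum_{j\le t}|\varepsilon^j|$, which is almost surely bounded. Hence $N_t\to0$ uniformly.

Fix $\eta>0$. By compactness there are $\delta,\eta'>0$, independent of $\sigma$, such that $K(\theta,\sigma)-K(\theta(\sigma),\sigma)$ is at least $2\delta$ when $|\theta-\theta(\sigma)|\ge\eta$, and at most $\delta$ when $|\theta-\theta(\sigma)|\le\eta'$. The prior masses of $\eta'$-balls are bounded below. The posterior mass at distance $\eta$ or more from $\theta^t$ is therefore $O(e^{-t(\delta-o(1))})$. This also applies to the suppressed agents. The claim about actions follows from Assumption 2 and compactness.

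*Part (ii).* Let $Z^t=-K'(\theta^t,\sigma^t)$ and $\gamma^t=-K'(\theta^t,x^{t+1})$. By part (i), $\gamma^t$ equals the drift at $\theta^t$ up to $o(1)$. The number $Z^t$ is zero at an interior minimizer, nonpositive at the lower endpoint, and nonnegative at the upper endpoint. The mean value theorem gives

$$H^t(\theta^{t+1}-\theta^t)=\frac{\gamma^t}{t+1}+\frac t{t+1}Z^t-Z^{t+1}, \tag{4}$$

where $H^t=K''(\tilde\theta,\sigma^{t+1})$ for some $\tilde\theta$ between $\theta^t$ and $\theta^{t+1}$.

Uniform continuity gives $\theta^{t+1}-\theta^t\to0$. For large $t$, either both minimizers equal the same endpoint, in which case we set $\lambda^t=0$, or one of them is interior. Now $K''$ is positive on the compact set of pairs $(\theta(\sigma),\sigma)$ at which $K'=0$. In the second case, therefore, $H^t$ eventually lies in a fixed interval $[1/\overline w,1/\underline w]$.

If both minimizers are interior, (4) gives (2) with $\lambda^t=1/H^t$. In general, $\theta^{t+1}>\theta^t$ implies $Z^t\le0\le Z^{t+1}$, so $0<\theta^{t+1}-\theta^t\le\overline w\gamma^t/(t+1)$. A downward step is symmetric. *Q.E.D.*

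### A.2 Limit Paths

Fix a sample path on which Lemma 1 holds. Let $L$ be the set of limit points of $\theta^t$. It is compact, and it is connected because the steps vanish. Its projection on coordinate $k$ is $J_k=[\liminf\theta_k^t,\limsup\theta_k^t]$.

Place $\theta^t$ at time $\sum_{j\le t}1/j$ and interpolate linearly. By (2), this gives a Lipschitz function $\boldsymbol\theta(\tau)$. A *limit path* is a locally uniform limit $u:\mathbb R\to L$ of shifts $\boldsymbol\theta(\tau_j+\cdot)$ with $\tau_j\to\infty$. By the Arzelà–Ascoli theorem, every such sequence of shifts has a convergent subsequence. The set of limit paths is compact and invariant under time shifts, and each point of $L$ lies on a limit path.

**Lemma 2.** *Every limit path $u$ has the following properties.*

*(i) There are measurable $w_k(\tau)\in[\underline w,\overline w]$ such that, almost everywhere, $\dot u_k=w_kg_k(u)$ when $u_k$ is interior and $\dot u_k=0$ otherwise.*

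*(ii) If $u_k=\underline\theta_k$ on a maximal interval with left end $\tau_0\ge-\infty$, then $\int_{\tau_0}^\tau e^rg_k(u(r))\,dr\le0$ for all $\tau$ in that interval. The reverse inequality holds at $\overline\theta_k$.*

*(iii) If $u$ is constant on a half-line, its value there is a steady state.*

*Proof.* For (i), on an interval where $u_k$ is interior, pass to the limit in the integral form of (2), taking a weak-* limit of the weights. On a level set of a Lipschitz function, the derivative is zero almost everywhere.

For (ii), let $Y^t=-K_k'(\underline\theta_k,\sigma^t)$. Then $(t+1)(Y^{t+1}-Y^t)=-K_k'(\underline\theta_k,x^{t+1})-Y^t$. Along a subsequence of the shifts, its interpolation converges to a bounded function $Y$ with

$$\dot Y=-K_k'(\underline\theta_k,\xi(u))-Y.$$

On the interval in question, $\dot Y=g_k(u)-Y$. Also $Y\le0$ there, because $Z^t\le0$ away from the upper endpoint. Where $u_k$ is interior, the first-order condition gives $|Y|\le C|u_k-\underline\theta_k|$, so $Y(\tau_0)=0$ if $\tau_0$ is finite. Whether or not $\tau_0$ is finite, the integral equals $e^\tau Y(\tau)\le0$.

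Part (iii) follows from (i) for interior coordinates and from (ii) for the others. *Q.E.D.*

### A.3 Proof of Proposition 1(i)

Assume that there is no strict loop. Extend each $f_k$ continuously to $\mathbb R$ by constants, and let $\phi_k(\theta)=f_k(\theta_{-k})-\theta_k$. The hypotheses are preserved when we swap the agents or reverse an axis. We may therefore reflect the plane or rotate it by quarter turns.

**Lemma 3.** *In every loop, all four inequalities bind. Moreover, $a<f_1<b$ on $(c,d)$ and $c<f_2<d$ on $(a,b)$.*

*Proof.* By symmetry, consider (3) and suppose $f_1(d)<a$. Lower $d$ slightly, so that $f_2(b)>d$. Then lower $b$ slightly, so that $f_1(c)>b$. Then raise $c$ slightly, so that $f_2(a)<c$. Small changes preserve the strict inequalities already obtained, so the result is a strict loop, a contradiction.

If $f_1(c')\ge b$ for some $c'\in(c,d)$, then $[a,b]\times[c',d]$ is a loop with $f_2(a)<c'$, contrary to the first claim. The other three bounds are symmetric. *Q.E.D.*

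**Lemma 4.** *If a loop $R$ meets $L$, then $L\subset\operatorname{int}R$.*

*Proof.* Take $R$ counterclockwise. By Lemma 3, $g_1>0$ on $\{a\}\times[c,d)$, and by continuity $g_1(a,d)\ge0$. The rotated statements hold on the other sides. In particular, $g_2(a,d)<0$.

*Step 1: No limit path leaves $R$, or reaches $\partial R$ from $\operatorname{int}R$.* Near a boundary point other than a corner, the drift normal to the side points strictly inward, so Lemma 2(i) excludes both events. Near the corner $(a,d)$, the coordinate $u_2$ is nonincreasing, so this corner cannot be reached from the interior. A path starting at this corner keeps $u_2\in[c,d]$ for a while. During that time $f_1(u_2)\ge a$, so $u_1$ cannot fall below $a$. The other corners are symmetric.

*Step 2: No limit path stays in $\partial R$ for all positive times.* Otherwise a limit of its forward shifts is a limit path $u$ that lies in $\partial R$ at all times. One of the four closed sides, say the left side, contains $u$ throughout some time interval. We claim that $g_1(u)=0$ on that interval. If $a$ is interior to $\Theta_1$, this is Lemma 2(i). If $a=\underline\theta_1$, it follows from Lemma 2(ii), because $g_1\ge0$ on the whole left side. Hence $u=(a,d)$ on the interval. The same reasoning on the top side then gives $g_2(a,d)=0$, which is false.

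*Step 3: Conclusion.* By Steps 1 and 2, the open sets $\{u:u(T)\in\operatorname{int}R\}$ increase with $T$ and cover the compact set of limit paths with $u(0)\in R$. So one $T>0$ works for all these paths.

It follows that there is $\delta>0$ such that, for all large $\tau$, $\operatorname{dist}(\boldsymbol\theta(\tau),R)\le\delta$ implies $\boldsymbol\theta(\tau+T)\in R$. Indeed, a sequence of violations would produce a limit path with $u(0)\in R$ and $u(T)\notin\operatorname{int}R$.

Since $L$ meets $R$, there is $\tau_0$ with $\boldsymbol\theta(\tau_0+jT)\in R$ for all $j\ge1$. Every limit path is therefore in $R$ at some time in $[-2T,-T]$, and so is in $\operatorname{int}R$ at time zero. *Q.E.D.*

Call a closed directed segment *admissible* if it is of one of four kinds:

- it points up and $\phi_1>0$ on it;
- it points down and $\phi_1<0$ on it;
- it points left and $\phi_2>0$ on it;
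- it points right and $\phi_2<0$ on it.

A *fence* is a finite chain of admissible segments. Any sufficiently small translate of a fence is a fence. Let $B=J_1\times J_2$.

**Lemma 5.** *If $p\in L$ and $\phi(p)\ne0$, there is a fence from $p$ to a point outside $B$, and a fence from a point outside $B$ to $p$.*

*Proof.* A reflection of the plane reverses the admissible directions, so it suffices to prove the first claim. Let $C$ be the set of points of $B$ from which no fence leads outside $B$. By the translation property, $C$ is compact. An admissible segment that starts in $C$ stays in $C$. Consequently, if we start in $C$ and move in an admissible direction, we reach a first zero of the relevant $\phi_k$, and that zero is in $C$.

Suppose $p=(a_0,c_0)\in C$. After a rotation we may assume $f_1(c_0)>a_0$ and $f_2(a_0)\le c_0$. Given $(a_j,c_j)\in C$ with $f_1(c_j)>a_j$ and $f_2(a_j)\le c_j$, make four moves.

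1. Go up to the first $d_j>c_j$ with $f_1(d_j)=a_j$.
2. Since $f_2(a_j)<d_j$, go right to the first $b_j>a_j$ with $f_2(b_j)=d_j$.
3. Since $f_1(d_j)<b_j$, go down to the first $c_{j+1}<d_j$ with $f_1(c_{j+1})=b_j$.
4. Since $f_2(b_j)>c_{j+1}$, go left to the first $a_{j+1}<b_j$ with $f_2(a_{j+1})=c_{j+1}$.

The new point satisfies the same two inequalities, so the construction continues forever inside $C$.

If $c_{j+1}>c_j$, then $[a_j,b_j]\times[c_{j+1},d_j]$ is a loop with $f_2(a_j)<c_{j+1}$, contrary to Lemma 3. Hence $c_{j+1}\le c_j$. Applying the same argument after each further move gives $a_{j+1}\le a_j$, $d_{j+1}\ge d_j$, and $b_{j+1}\ge b_j$.

The rectangles $[a_j,b_j]\times[c_j,d_j]$ thus increase. By continuity, their limit is a loop $R$ with $p\in R\subseteq B$. Lemma 4 gives $L\subset\operatorname{int}R$, and hence $B\subset\operatorname{int}R$, a contradiction. *Q.E.D.*

We now prove part (i). Suppose $L\not\subseteq E$. By Lemma 2(iii), some limit path $u$ is not constant. Choose a time $\tau_0$ at which Lemma 2(i) holds for both coordinates and $\dot u(\tau_0)\ne0$. Let $p=u(\tau_0)$. After a rotation, $\dot u_1(\tau_0)>0$. Then $p_1$ is interior and $g_1(p)>0$, so $\phi_1(p)>0$.

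Take the two fences of Lemma 5. Shift the incoming one slightly down and the outgoing one slightly up, and join them by an upward segment through $p$. This gives a fence $\Gamma$ whose starting point $z^-$ and end point $z^+$ lie outside $B$.

Choose $r>0$ and an open rectangle $B'\supset B$ such that $z^\pm$ are more than $r$ away from $B'$, and the relevant $\phi_k$ keeps its strict sign on the closed $r$-neighborhood of each segment. Let $\chi\ge0$ be smooth and supported in the ball of radius $r$, with $\chi(0)>0$. Define

$$V_1(\theta)=\int_\Gamma\chi(\theta-z)\,dz_2,\qquad V_2(\theta)=-\int_\Gamma\chi(\theta-z)\,dz_1.$$

On $B'$ we have

$$\partial_2V_1-\partial_1V_2=\int_\Gamma\nabla\chi(\theta-z)\cdot dz=\chi(\theta-z^-)-\chi(\theta-z^+)=0.$$

Hence $(V_1,V_2)=\nabla V$ for a smooth function $V$ on $B'$.

By admissibility, $\{V_k>0\}\cap\Theta$ is contained in a compact set on which $g_k>0$, and $\{V_k<0\}\cap\Theta$ is contained in one on which $g_k<0$. Since $\theta^t\in B'$ eventually, (2) and the mean value theorem show that $V(\theta^t)$ is eventually nondecreasing. So $V$ is constant on $L$. But $V_1(p)>0$ and $V_2(p)\dot u_2(\tau_0)\ge0$, so $V(u(\tau))$ has a positive derivative at $\tau_0$. This contradiction proves $L\subseteq E$. If $E$ is countable, the connected set $L$ is a single point. *Q.E.D.*

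*Proof of Remark 1.* Drop Assumption 2 and suppose that all minimizers satisfy the first-order condition. Let $P$ be the compact set of pairs $(\theta,x)$ such that $x$ is a limit of $S(\mu)$ as $\mu$ tends to the point masses at $\theta$. As in MY's Lemma 7, the signs in Assumption 3 now apply to $-K_k'(\theta_k,x)$ for all $(\theta,x)\in P$, and $E=\{\phi=0\}$.

Posterior concentration shows that $(\theta^t,x^{t+1})$ approaches $P$. Since $Z^t\equiv0$, equation (4) shows that, near any point where $\phi_k\ne0$, the quantity $(t+1)(\theta_k^{t+1}-\theta_k^t)$ eventually has the sign of $\phi_k$ and is bounded away from zero. This gives Step 1 of Lemma 4 and the monotonicity of $V(\theta^t)$ as before. It also gives Step 2, since a path can neither travel along a side nor rest at a corner. Finally, it allows $p$ to be chosen near any point of $L\setminus E$. The other steps do not use the drift. *Q.E.D.*

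### A.4 Proof of Proposition 1(ii)

By symmetry, let $[a,b]\times[c,d]$ be a strict counterclockwise loop. It lies in the interior of $\Theta$. For small $\rho>0$, let $D(\theta)$ be the distance from $\theta$ to $[a+\rho,b-\rho]\times[c+\rho,d-\rho]$, and let $U_r=\{|D-\rho|\le r\}$. On $U_{\rho/2}\subset\Theta$, the unit vector $N=\nabla D$ is Lipschitz. Define there

$$v=(-N_2,N_1)-\frac{D-\rho}{\rho}N_1^2N_2^2\,N.$$

The components of $v$ have the signs of $-N_2$ and $N_1$. For example, $v_1>0$ implies $|\theta_2-c|\le\rho$ and $\theta_1\le b+\rho$. For small $\rho$, this and $f_1(c)>b$ give $\phi_1>0$. In the same way, each nonzero $v_k$ has the strict sign of $\phi_k$. Since $v\ne0$, the set $U_{\rho/2}$ contains no steady state.

Along the flow of $v$, the tangential speed is one and $\dot D=-(D-\rho)N_1^2N_2^2/\rho$. Each lap takes a bounded time, and the four rounded corners reduce $|D-\rho|$ by a factor bounded away from one. So $U_{\rho/8}$ is forward invariant, and for some $T$ the time-$T$ flow maps it into $U_{\rho/16}$.

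Let $\psi\ge0$ be a Lipschitz cutoff equal to one on $U_{\rho/4}$ and zero outside $U_{\rho/2}$. For small $\eta>0$, set $G=\psi v+\eta\phi$. Then $G_k$ has exactly the sign of $\phi_k$.

Consider the following game. Player $k$ chooses $x_k\in\Theta_k$ and receives $-(x_k-y_k)^2$. The true mean of $y\in\mathbb R^2$ is $x+G(x)$. Player $k$ has a uniform prior and believes that $y_k$ has mean $\theta_k$ and $y_{-k}$ has mean zero, whatever the actions. She therefore plays her posterior mean. Thus $\xi(\theta)=\theta$, $K_k''=1$, and $g=G$, so Assumptions 1–3 hold with the given curves.

Let $z^t$ be the average of the first $t$ signals. Player $k$'s posterior is the normal distribution with mean $z_k^t$ and variance $1/t$, truncated to $\Theta_k$. While $z^t\in\Theta$ we have $x^{t+1}=z^t+O(t^{-1/2})$, and hence

$$z^{t+1}-z^t=\frac1{t+1}\Big((\psi v)(z^t)+\varepsilon^{t+1}+O(\eta+t^{-1/2})\Big).$$

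Consider the event that

$$z^{t_0}\in U_{\rho/8}\qquad\text{and}\qquad\sup_{t>t_0}\Big|\sum_{j=t_0+1}^t\frac{\varepsilon^j}{j}\Big|\le\delta.$$

The two conditions are independent. The first has positive probability because the noise has full support. The second has positive probability for large $t_0$, by Kolmogorov's inequality.

Take $\eta$ and $\delta$ small and $t_0$ large. On this event, Gronwall's inequality shows that over any block of interpolated time $T$ that starts in $U_{\rho/8}$, the interpolation of $z^t$ stays within $\rho/16$ of the flow of $\psi v$. It therefore remains in $U_{\rho/4}$ and ends the block in $U_{\rho/8}$. By induction, $z^t\in U_{\rho/4}$ for all $t\ge t_0$. Lemma 1(i) gives $\theta^t-z^t\to0$, which proves the claim. *Q.E.D.*

### A.5 Proof of Corollary 1

A strict counterclockwise loop gives

$$\frac{f_1(d)-f_1(c)}{d-c}<-\frac{b-a}{d-c},\qquad\frac{f_2(b)-f_2(a)}{b-a}>\frac{d-c}{b-a}.$$

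These difference quotients have opposite signs, which contradicts (i). Their product is below $-1$, which contradicts (ii) by the mean value theorem. The clockwise case is symmetric. *Q.E.D.*

### A.6 Proof of Proposition 2

We first study a linear system. Let $\alpha,\beta\in\mathbb R^I$, where all $\alpha_k$ have the same strict sign $\kappa\in\{-1,1\}$. Assume that the map $v\mapsto(\alpha\cdot v-\beta_kv_k)_{k\in I}$ is invertible. Consider bounded Lipschitz functions $v$, not identically zero, that satisfy

$$\dot v_k=w_k(\tau)(\alpha\cdot v-\beta_kv_k),\qquad\alpha\cdot v\le0,\qquad\beta_kv_k\le0\qquad(k\in I) \tag{5}$$

for some measurable weights lying between two positive constants. Such a function is a *forward solution* if its domain is $[0,\infty)$, and a *backward solution* if its domain is $(-\infty,0]$. Different solutions may use different weights.

**Lemma 6.** *(i) If $\beta_k=0$, then every forward solution has $v_k>0$ at some time, and every backward solution has $v_k<0$ at some time.*

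*(ii) If all $\beta_k$ are nonzero, then a forward solution and a backward solution cannot both exist.*

*Proof.* Let $v$ be a solution of either kind. Put $M=-\alpha\cdot v\ge0$ and $N_k=-\beta_kv_k\ge0$, so that $\dot v_k=w_k(N_k-M)$.

The bounded function $W=\frac12(\alpha\cdot v)^2-\frac12\sum_k\alpha_k\beta_kv_k^2$ satisfies

$$\kappa\dot W=\sum_k|\alpha_k|w_k(N_k-M)^2\ge\delta|v|^2$$

for some $\delta>0$, by invertibility. So $|v|^2$ is integrable. Since $v$ is Lipschitz, it tends to zero at the infinite end of its domain.

Next, $M$ is not identically zero. Otherwise $0=\alpha\cdot\dot v=\sum_k\alpha_kw_kN_k$, so all $N_k$ vanish, and invertibility gives $v\equiv0$.

If $\beta_k=0$, then $\dot v_k=-w_kM$. Thus $v_k$ is nonincreasing and nonconstant, and it vanishes at the infinite end. This proves (i).

For (ii), fix $h>0$ and define

$$\Phi_h=\sum_k\frac{\alpha_k}{\beta_k}\min\{N_k,h\}-\min\{M,h\}.$$

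Almost everywhere,

$$\kappa\dot\Phi_h=\sum_k|\alpha_k|w_k(M-N_k)\big(\mathbf 1_{\{N_k<h\}}-\mathbf 1_{\{M<h\}}\big)\ge0.$$

Since $\Phi_h$ vanishes at the infinite end, $\kappa\Phi_h\le0$ along a forward solution and $\kappa\Phi_h\ge0$ along a backward solution.

Take an open interval on which $M>0$. No $N_k$ can vanish on a subinterval, because $\dot v_k=-w_kM$ would be nonzero there. The zero sets of the $N_k$ are thus nowhere dense in this interval, and at some time $M$ and all $N_k$ are positive. At that time, for small $h$,

$$\Phi_h=h\Delta,\qquad\text{where }\Delta=\sum_k\frac{\alpha_k}{\beta_k}-1.$$

If solutions of both kinds existed, we would have $\Delta=0$. Then $(1/\beta_k)_k$ would be in the kernel of the invertible map, a contradiction. *Q.E.D.*

We now prove the proposition. Absorb the positive factor $\partial Q_k/\partial\theta_k$ into $w_k$ and adjust the bounds $\underline w,\overline w$. By Lemma 2(i), a limit path then satisfies $\dot u_k=w_k(m(u)-p_k(u_k))$ when $u_k$ is interior, and $\dot u_k=0$ otherwise. Regular steady states are isolated, so the compact set $E$ is finite.

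If $L$ is a single point, it is a steady state by Lemma 2(iii). Suppose instead that $L$ has more than one point. Let $\overline m=\max_Lm$. Call $e\in L$ a *top point* if $m(e)=\overline m$, and call player $k$ *active* if $J_k$ is not a single point.

*Step 1: Top points are steady states.* If $k$ is active, then

$$p_k\le\overline m\quad\text{on }J_k. \tag{6}$$

Otherwise $p_k>\overline m$ at some interior point of $J_k$. By (2), $\theta_k^t$ eventually could not cross that point upward, contrary to the definition of $J_k$.

Let $u$ be a limit path with $u(0)$ a top point, and let $M=\overline m-m(u)\ge0$. By (6), $\dot u_k\ge-\overline wM$ for active players, and the other coordinates are constant. If $m$ is increasing, then $\dot M\le CM$, so $M=0$ on $[0,\infty)$. If $m$ is decreasing, then $\dot M\ge-CM$, so $M=0$ on $(-\infty,0]$. On the relevant half-line, all $\dot u_k\ge0$ and $m(u)$ is constant, so $u$ is constant. By Lemma 2(iii), $u(0)\in E$.

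There are thus finitely many top points. Since $L$ is connected, $m$ is not constant on $L$.

Fix a top point $e$, with set of interior players $I$, and let $\alpha_k=\partial_km(e)$ and $\beta_k=p_k'(e_k)$ for $k\in I$. Regularity gives the invertibility needed in Lemma 6. Every $k\in I$ is active, since otherwise Lemma 2(i) would give $m=p_k(e_k)$ on all of $L$.

*Step 2: Paths that leave and enter.* Near $e$, each player outside $I$ has a drift that points strictly toward her endpoint $e_k$. If her coordinate is at $e_k$, it stays there. If not, it moves toward $e_k$ at a speed bounded away from zero. When all these coordinates are at their endpoints, $|\dot u|\le C|u-e|$. By Gronwall's inequality, a limit path that reaches $e$ stays at $e$.

Fix a small $r>0$ and times $\tau_j\to\infty$ with $\boldsymbol\theta(\tau_j)\to e$. Let $\tau_j^+$ be the first later time, and $\tau_j^-$ the last earlier time, at which the distance from $e$ is $r$. These times exist and tend to infinity because $L\ne\{e\}$. Since limit paths cannot depart from $e$, we have $\tau_j^+-\tau_j\to\infty$.

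Shifting by $\tau_j^+$ and passing to a subsequence gives a *leaving path*: a limit path with $|u(0)-e|=r$ and $|u-e|\le r$ on $(-\infty,0]$. Shifting by $\tau_j^-$ gives an *entering path*, which has the same properties on $[0,\infty)$. In the latter case, if $\tau_j-\tau_j^-$ stays bounded, the path reaches $e$ and remains there.

*Step 3: Rescaling.* Suppose that, on a fixed half-line with endpoint zero, limit paths $u^j$ satisfy

$$u_k^j=e_k\ \ (k\notin I),\qquad|u^j-e|\le r_j,\qquad|u^j(0)-e|\ge r_j/2,$$

where $0<r_j\to0$. The $I$-coordinates of $(u^j-e)/r_j$ are uniformly bounded and uniformly Lipschitz. Take a locally uniform limit $v$ and weak-* limits of the weights. Because $m$ and $p_k$ are continuously differentiable, $v$ satisfies the equation in (5). The inequalities in (5) follow from $m(u^j)\le m(e)$ and (6). Also $v(0)\ne0$.

For small $r$, a leaving path has $u_k=e_k$ on $(-\infty,0]$ for all $k\notin I$. Otherwise, traced backward, it would exit the ball. Hence $I$ is nonempty, and letting $r\to0$ gives a backward solution. This holds at every top point.

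*Step 4: If $k\in I$ and $\beta_k=0$, then $e_k=\max J_k$.* Suppose $e_k+\delta<\max J_k$ for some $\delta>0$. We construct a top point $e'$ with $e_k'=e_k$ that has, for all small $r$, a leaving path with $u_k\ge e_k$ on $(-\infty,0]$. Rescaling these paths contradicts Lemma 6(i).

If $e_k=\min J_k$, take $e'=e$. Otherwise $\boldsymbol\theta_k$ passes from below $e_k$ to $e_k+\delta$ infinitely often. In the $j$th passage, let $\tau_j$ be the last time at which it equals $e_k$. It moves upward just after that time, so (2) gives $\liminf_jm(\boldsymbol\theta(\tau_j))\ge p_k(e_k)=\overline m$. A subsequence of $\boldsymbol\theta(\tau_j)$ therefore converges to a top point $e'$. For $r<\delta$, the first exit from the $r$-ball around $e'$ occurs before the passage ends. Step 2, applied to these times, gives the required leaving path.

*Step 5: No limit path reaches $e$ from another point in finite time.* Suppose $u$ first reaches $e$ at time $\tau_1$. Since top points are isolated, $m(u)<\overline m$ just before $\tau_1$. If $m$ is decreasing, this contradicts Step 1. So $m$ is increasing and all $\alpha_k$ are positive.

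Let $k\in I$. We have $\dot u_k\le\overline w(\overline m-p_k(u_k))\le C|e_k-u_k|$, so $u_k$ cannot reach $e_k$ from below. Nor can it equal $e_k$ on an interval just before $\tau_1$, since its drift would be negative there. Thus $u_k>e_k$ at times arbitrarily close to $\tau_1$. By (6), $\beta_k\le0$, and by Step 4, $\beta_k<0$.

The inequalities in (5) now read $v\ge0$ and $\alpha\cdot v\le0$, which force $v=0$. This contradicts the existence of a backward solution.

*Step 6: Conclusion.* For small $r$, an entering path has $u_k=e_k$ for all $k\notin I$ from time one on. By Step 5, $r'=\sup_{\tau\ge1}|u(\tau)-e|$ lies in $(0,r]$. Shift the path to a time $\tau\ge1$ at which its distance from $e$ is at least $r'/2$. Rescaling by $r'$ and letting $r\to0$ gives a forward solution.

If some $\beta_k=0$, then Step 4 shows that this solution has $v_k\le0$ throughout, contrary to Lemma 6(i). If all $\beta_k$ are nonzero, then the forward and backward solutions contradict Lemma 6(ii). Hence $L$ is a single point. *Q.E.D.*

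### A.7 Proof of Proposition 3

Let $\nu_k$ be player $k$'s posterior mean. Player 1 chooses $x_1=\nu_1$. Player 2 expects her opponent to choose $4\nu_2$, and chooses $x_2=4\nu_2$. Thus $p_1=\theta_1$, $p_2=4\theta_2$, $m=-2\theta_1+8\theta_2$, and

$$g(\theta)=G\theta,\qquad G=\begin{pmatrix}-3&8\\-2&4\end{pmatrix}.$$

Assumptions 1, 2, and 4 hold. In a steady state, $\theta_1=8\theta_2/3$, so $g_2=-4\theta_2/3$. The origin is therefore the only steady state, and it is regular because $\det G=4$. It remains to show that $\theta^t\to0$ has probability zero.

Let $z^t$ be the average of $(y^j,\,y^j-3\nu_2^j)$ over $j\le t$. Each posterior is a truncated normal distribution with location $z_k^t$ and variance parameter $1/t$. On the event $\theta^t\to0$, we have $z^t\to0$, so the effect of truncation on the posterior means is $O(e^{-\delta t})$ for some $\delta>0$. On this event, with $\mathbf 1=(1,1)$,

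$$z^{t+1}=z^t+\frac1{t+1}\big(Gz^t+\varepsilon^{t+1}\mathbf 1\big)+O(e^{-\delta t}).$$

Let $\ell$ be a left eigenvector of $G$ for the eigenvalue $\lambda=(1+i\sqrt{15})/2$. It is not a multiple of a real vector, so $\ell\cdot\mathbf 1\ne0$. The product $\Pi_t=\prod_{j\le t}(1+\lambda/j)$ has modulus of order $t^{1/2}$. Define, on the whole probability space,

$$R_t=\frac{\ell\cdot z^t}{\Pi_t}+(\ell\cdot\mathbf 1)\sum_{j>t}\frac{\varepsilon^j}{j\,\Pi_j}.$$

Summing the recursion shows that $R_t=O(e^{-\delta t})$ on the event $\theta^t\to0$. On the other hand, $\varepsilon^{t+1}$ is independent of all other terms in $R_t$, and its coefficient has modulus of order $t^{-3/2}$. Hence $\Pr(|R_t|\le t^{-3})=O(t^{-3/2})$. By the Borel–Cantelli lemma, almost surely $|R_t|>t^{-3}$ for all large $t$. The event $\theta^t\to0$ therefore has probability zero. *Q.E.D.*
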